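# Learning What Goes Without Saying

Claude

*Autonomous unpublished manuscript*

## Abstract

Authors leave out what their readers can infer. A machine that acquires its background knowledge from text must therefore learn that knowledge from the very texts that omit it. We ask what remains learnable in the extreme case. Events have $n$ Boolean attributes, and each text determines its event, yet states nothing that follows from the rest of the text.

We show that the only obstacle is a block of attributes that is constrained by parity equations alone and is unrelated to all other attributes. Two domains give rise to the same set of texts exactly when they differ at most in the right-hand sides of such equations. Every omitted value outside these blocks can be recovered from the texts alone.

We then consider an author who deletes redundant statements in random order. Suppose that every possible event has probability at least $\gamma$, and that the set of possible events has VC dimension at most $v$. Then $O(n^{v+2}/\gamma^2)$ texts suffice to learn, with constant confidence, a knowledge base that is perfectly sound and complete outside the parity blocks. The exponent of $n$ cannot be lowered below $v$. With more texts, learning is possible in time $n^{O(v\log(1/\gamma))}$, which is quasi-polynomial in $n$ and $1/\gamma$.

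## 1 Introduction

Text is an attractive source of commonsense knowledge, but common sense is what text tends to leave out. Cooperative speakers avoid saying more than is needed [Grice, 1975], so the facts reported in a corpus are a biased sample of the facts that hold [Gordon and Van Durme, 2013]. Michael [2009] illustrates the point with the report of a barbecue, whose author may omit the good weather because she expects readers to infer it. He goes on to model an author as a sensor that masks attributes of a hidden event, and reading as the recovery of those attributes.

In that framework, a learned rule is trusted because it rarely conflicts with text. This is justified when the author reveals a fair share of the rule's mistakes [Michael, 2007]. But consider an author who *always* omits what can be inferred. Whenever a correct rule derives a value from other statements in her text, that value is missing. Can a reader who starts with no background knowledge ever learn to read her?

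Learning from concise texts was proposed by Sorower *et al.* [2011], who fit a probabilistic model of what gets mentioned and evaluate it experimentally. The closest theoretical result that we know is that of Merrill *et al.* [2022], who extract entailment from the text probabilities of Gricean speakers. Their test uses the probabilities of redundant texts, such as a sentence said twice. Our author is more restricted than theirs in having to convey her entire event, but she gives every redundant text probability zero. Work on population recovery [Dvir *et al.*, 2012; Polyanskiy *et al.*, 2017] and on learning with erasures [Kou *et al.*, 2026] assumes that omissions are independent of the event. Finally, our texts are the minimal teaching sets [Goldman and Kearns, 1995], or witness sets [Kushilevitz *et al.*, 1996], of a family of binary strings. In that literature the family is known to the reader. We have not found a study of the inverse problem, where the teaching sets are given and the family is unknown.

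In this work we solve that inverse problem for Boolean attributes. The set of texts determines the set of possible events, up to the constants in an isolated system of parity equations. No frequencies are needed, nor any assumption on the form of the background knowledge.

We continue to ask how many texts are needed when the author deletes redundant statements in random order and no possible event is too rare. The VC dimension of the domain governs the exponent, to within an additive constant. We close with a learning algorithm that is quasi-polynomial in the number of attributes and the inverse probability of the rarest event.

## 2 An Author Who Wastes No Words

Following Michael [2009], an event is a string $x\in\{0,1\}^n$, and a text is a string in $\{0,1,*\}^n$. An attribute with value $*$ is ***masked***, and any other attribute is ***stated***. The ***length*** of a text is the number of attributes it states. We identify a text with the set of binary strings that agree with it, and call any such set a ***cube***. We also identify a binary string with the set of its nonzero positions. We write $\oplus$ for addition over $\mathbb F_2$, and $e_j$ for the $j$-th unit vector.

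The background knowledge shared by an author and her intended readers is a nonempty set $S\subseteq\{0,1\}^n$ of possible events, which we call a ***world***. A text $T$ is ***ambiguous in*** $S$ if $|T\cap S|\ge 2$.

**Definition 1 (Laconic Text)** *A text $T$ is **laconic for** $S$ if $|T\cap S|=1$, and masking any stated attribute makes it ambiguous in $S$. The set of these texts is denoted $\mathcal L(S)$.*

Let the two attributes be *barbecue* and *good weather*, and let the first imply the second, so that $S=\{\texttt{00},\texttt{01},\texttt{11}\}$. The laconic texts are `1*`, `*0`, and `01`. None of them reports a barbecue in good weather. Still, a reader who knows that `01` wastes no words can conclude that `11` and `00` are both possible. She can then read the other two texts.

Now let the attributes be *noon time* and *lunch time*. The worlds $\{\texttt{00},\texttt{11}\}$ and $\{\texttt{01},\texttt{10}\}$ have the same laconic texts, namely `0*`, `1*`, `*0`, and `*1`. The reader learns that either attribute determines the other, but not how. The next definition generalizes this example.

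**Definition 2 (Parity Blocks and Twins)** *A set $U$ of attributes is a **parity block** of $S$ if $S=A\times B$, where $A$ is an affine subspace of $\mathbb F_2^U$ and $B$ is a set of strings on the remaining attributes. The **parity part** $\Pi(S)$ is the union of all parity blocks. A **twin** of $S$ is a world $S\oplus t$ with $t\subseteq\Pi(S)$.*

The parity part is itself a parity block. Indeed, let $S=A\times B$ over $U$, and let $V$ be another block. Since $B$ is a projection of $S$, it factors into an affine set on $V\setminus U$ and a set on the rest. So $U\cup V$ is a block. Twins have the same parity part, and any two are equal or disjoint.

We will also use that *$S\oplus e_j$ is a twin of $S$ only if $j\in\Pi(S)$.* To see this, write $S=A\times B$ over $\Pi(S)$. If $j\notin\Pi(S)$ and $S\oplus e_j$ is a twin, then $B\oplus e_j=B$. This makes $\{j\}$ a parity block, a contradiction.

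For quantitative results we need a specific sensor.

**Definition 3 (Random Editor)** *Given $x\in S$ and an ordering $\sigma$ of the attributes, start with the text that states all of $x$. Visit the attributes from last to first, masking each one unless this makes the text ambiguous in $S$. Call the result $T_\sigma(x)$. The **random editor** maps $x$ to $T_\sigma(x)$, where $\sigma$ is uniform and independent of $x$.*

Each $T_\sigma(x)$ is laconic, since further masking preserves ambiguity. Every laconic text arises in this way, by placing its stated attributes first.

Consistency with such texts does not in general imply accuracy. Suppose that a laconic text $T$ of $x$ masks attribute $j$. Predict that attribute by the conjunction of the literals of $T$, negated if $x[j]=1$. This rule is wrong on $T$, and makes no prediction on any other laconic text of $x$. On the event $x$, then, it errs without ever conflicting with a text. For a class containing such rules, the parameter $\eta$ that relates consistency to accuracy in [Michael, 2009, Theorem 4.1] is zero. A different source of evidence is needed.

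## 3 Counting Events That Are Never Shown

Although laconic texts hide values, they reveal how many events a cube contains, provided that it contains any.

**Lemma 3.1 (Covering)** *Let $C$ be a cube that meets $S$, and let $\sigma$ begin with the attributes stated by $C$. Then:*

*(i) every $y\in C$ lies in $T_\sigma(x)$ for some $x\in S\cap C$;*

*(ii) if $x\in S\cap C$, and $j$ is stated by $T_\sigma(x)$ but not by $C$, then some event in $S\cap C$ contradicts $T_\sigma(x)$ at $j$ and nowhere else.*

**Proof:** For (i), choose $x\in S$ so that $x\oplus y$ is lexicographically least in the order $\sigma$. Since $C$ meets $S$, we have $x\in C$. Suppose that $x[j]\ne y[j]$. By the choice of $x$, no event in $S$ agrees with $x$ before $j$ and differs from it at $j$. When the editor visits $j$, all earlier attributes are still stated, so she masks $j$. Hence $y\in T_\sigma(x)$.

For (ii), consider the moment when $j$ was visited. Masking it would have admitted a second event. That event differs from $x$ at $j$, and agrees with $x$ on all other attributes stated at that moment. These include the attributes of $C$, and all other attributes of $T_\sigma(x)$. □

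For a set $\mathcal T$ of texts and a cube $C$, let $N_{\mathcal T}(C)$ be the largest size of a subset of $C$ in which no text of $\mathcal T$ is ambiguous. This number depends on the texts alone.

**Corollary 3.2 (Counting)** *If $C$ meets $S$, then $N_{\mathcal L(S)}(C)=|S\cap C|$.*

**Proof:** No laconic text is ambiguous in $S\cap C$. Conversely, Lemma 3.1(i) covers $C$ by $|S\cap C|$ laconic texts, and any larger subset of $C$ has two members in one of them. □

The proviso matters. On a cube that misses $S$ the computed number is still positive, and the reader is not told which cubes these are. She holds a table of counts in which an unknown set of entries should have been zero.

## 4 What Can a Laconic Author Hide?

We show that such a table determines the world up to twins, and that the entries for short cubes suffice.

For a multiset $P$ of strings and a set $E$ of attributes, let $P_E$ be the projection of $P$ onto $E$, *with multiplicities*. Recall that $P$ shatters $E$ if every string on $E$ occurs in $P_E$. The VC dimension of $P$ is the largest size of a shattered set, and is at most $\log_2|P|$. The marginal on $I$ of a real function on $\{0,1\}^E$ is obtained by summing over the attributes outside $I$. We start with a standard fact.

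**Lemma 4.1 (Minimal Marginals)** *Let $g$ be a nonzero real function on $\{0,1\}^E$, and let $I\subseteq E$ be minimal such that the marginal of $g$ on $I$ is nonzero. Then this marginal is $a\mapsto c\,(-1)^{|a|}$ for some $c\ne0$.*

**Proof:** Summing the marginal over any one attribute of $I$ gives zero. So flipping any bit negates its value. □

**Lemma 4.2 (Equal or Disjoint)** *Let $P,Q$ be nonempty multisets of strings, where $P$ has VC dimension at most $v$. Suppose that every cube of length at most $v+1$ that meets both contains equally many members of each. Then, for every $E$, the projections $P_E$ and $Q_E$ are equal or disjoint.*

**Proof:** Suppose that they are unequal. Apply Lemma 4.1 to the difference of their multiplicities, obtaining $I\subseteq E$. The cube of length zero meets both multisets, so $I\neq\emptyset$. All strings on $I$ of one parity occur in $P_I$. Hence $P$ shatters any $|I|-1$ attributes of $I$, and $|I|\le v+1$.

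No string on $I$ has the same multiplicity in $P_I$ and $Q_I$, so by assumption none occurs in both. Since $I\subseteq E$, the projections onto $E$ are disjoint too. □

The next lemma is where parity blocks emerge. Its exchange step is adapted from the usual proof of the theorem of Lehman [1964] that a connected matroid is determined by its circuits through one element.

**Lemma 4.3 (Rigidity)** *If $S,R$ are worlds such that $S_E$ and $R_E$ are equal or disjoint for every $E$, then they are twins.*

**Proof:** If $S$ and $R$ intersect, they are equal. So assume that they are disjoint. Let $\Delta$ consist of the inclusion-minimal sets among the differences $x\oplus y$ with $x\in S$ and $y\in R$.

Fix $d\in\Delta$. The projections of $S$ and $R$ onto the complement of $d$ intersect, so they are equal. Thus every $x\in S$ has some $y\in R$ with $x\oplus y\subseteq d$, and minimality forces $x\oplus y=d$. The same holds with the roles reversed. Hence $R=S\oplus d$ for every $d\in\Delta$.

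Let $G$ be the linear span of $\Delta$, and let $U$ be the union of the members of $\Delta$. Translation by a member of $G$ either preserves both $S$ and $R$ or swaps them. Let $H$ be the subspace of $G$ that preserves them.

Fix $x\in S$, and take any $z\in S$. Choose $z'\in z\oplus G$ closest to $x$ in Hamming distance, and put $w=x\oplus z'$. Then *$w$ contains no nonzero member of $G$*, since adding that member would bring $z'$ closer to $x$. In particular $w$ contains no member of $\Delta$, so $z'\notin R$. Thus $z'\in S$ and $z\oplus z'\in H$.

We claim that $w$ misses $U$. Otherwise, among the members of $\Delta$ that meet $w$, choose $d$ with $|d\setminus w|$ least. Since $z'\oplus d\in R$, the set
$$w\oplus d=(w\setminus d)\cup(d\setminus w)$$
contains some $d'\in\Delta$. The set $d\setminus w$ is a proper subset of $d$, so it cannot contain $d'$. Therefore $d'$ meets $w\setminus d$, and in particular $d'\ne d$. Moreover $d'\setminus w\subseteq d\setminus w$, and the choice of $d$ forces equality. Then $d\oplus d'$ is a nonzero member of $G$ contained in $w$, a contradiction.

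It follows that every $z\in S$ agrees on $U$ with a member of $x\oplus H$. Also, $S$ is invariant under $H$, and all members of $H$ are contained in $U$. So $S=A\times B$, where $A$ is the restriction of $x\oplus H$ to $U$. Thus $U$ is a parity block, and $R=S\oplus d$ with $d\subseteq U$. □

**Theorem 4.4 (Only Parity Can Be Hidden)** *Let $S,R\subseteq\{0,1\}^n$ be worlds, where $S$ has VC dimension at most $v$. The following are equivalent:*

*(i) $\mathcal L(S)=\mathcal L(R)$;*

*(ii) $|S\cap C|=|R\cap C|$ for every cube $C$ of length at most $v+1$ that meets both;*

*(iii) $S$ and $R$ are twins.*

**Proof:** Corollary 3.2 shows that (i) implies (ii). Lemmas 4.2 and 4.3 show that (ii) implies (iii).

Assume (iii), and write $S=A\times B$ and $R=A'\times B$, where $A,A'$ are cosets of a subspace $H$. If a cube $C=C_1\times C_2$ meets $S$, and $C_1$ states the attributes $I$, then
$$|S\cap C|=|\{h\in H: h\cap I=\emptyset\}|\cdot|B\cap C_2|. \tag{1}$$
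So $C$ is laconic for $S$ exactly when three conditions hold: $C_2$ is laconic for $B$; the set $I$ is minimal such that projecting $H$ onto $I$ is injective; and $C_1$ meets $A$. The second condition says that the coordinates in $I$ form a basis of the linear functionals on $H$. It implies that every assignment to $I$ meets every coset of $H$, so the third condition is automatic. The first two do not depend on the coset, which gives (i). □

For an illustration, extend the lunch example as in [Michael, 2009], by the rule that Bob eats exactly when it is lunch time and he is hungry. The resulting world is neither affine nor a nontrivial product, so its parity part is empty. The texts now reveal even how noon time relates to lunch time.

Let us restate the theorem in terms of reading. A rule $(\varphi)\equiv x_j$ predicts a value for attribute $j$ when $\varphi$ takes that value on all completions of the text. A knowledge base applies its rules in layers. It is $(1-\varepsilon)$-sound for a set of target attributes if it gets some target wrong with probability at most $\varepsilon$. It is $(1-\omega)$-complete if it leaves some target masked with probability at most $\omega$ [Michael, 2009].

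**Corollary 4.5 (The Readable Attributes)** *Let $S$ be a world.*

*(i) From any twin $R$ of $S$ one can construct a knowledge base of size polynomial in $n$ and $|R|$ that is $1$-sound and $1$-complete for the attributes outside $\Pi(S)$. This holds under every distribution on $S$ and every sensor that maps each event to one of its laconic texts.*

*(ii) If $j\in\Pi(S)$, then uniformly drawn events of $S$ and of $S\oplus e_j$ yield the same distribution of texts under the random editor. Every text that masks $j$ entails opposite values for it in the two worlds.*

**Proof:** For (i), use two layers, each with one rule per attribute $j$. In the first, the body says that the event is not a member of $R$ with value $0$ at $j$. In the second, it says that the event is a member of $R$ with value $1$ at $j$. Both rules are correct on $R$. Given a text that contains exactly one $r\in R$, the first layer fills in the ones of $r$, and the second fills in its zeros. A laconic text of $x\in S$ is laconic for $R$ as well. The two worlds share the factor $B$, so $r$ agrees with $x$ outside $\Pi(S)$.

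For (ii), fix $\sigma$. The editor acts separately on the two factors. By (1), the set $I$ that she leaves stated in $\Pi(S)$ depends only on $\sigma$ and $H$. The values on $I$ are uniform for every coset, and independent of the other factor. Finally, a text that masks $j$ and contains $x$ also contains $x\oplus e_j$. □

Since distinct twins are disjoint, $\mathcal L(S)$ together with *one* fully described event determines $S$.

These conclusions depend on the attributes being Boolean. Suppose that each attribute is a pair of bits $(a_i,b_i)$, stated or masked as a whole. For any Boolean function $f$ on the strings of even weight, consider the world defined by $\bigoplus_i a_i=0$ and $\bigoplus_i b_i=f(a)$. Any $n-1$ attributes take each combination of values exactly once, so the laconic texts are those that mask exactly one attribute. Thus $2^{2^{n-1}}$ worlds share the same texts, and one event does not tell them apart.

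## 5 How Much Text Is Needed?

The set $\mathcal L(S)$ may be exponentially larger than $S$. For instance, take the world $\{0,e_1,\dots,e_k\}$ and repeat each attribute three times. The all-zero event then has $3^k$ laconic texts. A reader need not see them all, because Theorem 4.4 uses only short cubes.

Say that a multiset ***fits*** a table $N$ if every cube $C$ of length at most $v+1$ that meets it contains exactly $N(C)$ of its members.

**Theorem 5.1 (Learning from Laconic Text)** *Let $S$ have VC dimension at most a known bound $v$. Let events be drawn independently from a distribution on $S$ that gives each member probability at least $\gamma$, and be mapped to texts by the random editor. There is a learner that returns a twin of $S$ with probability at least $1-\delta$, whenever the number of texts is*
$$M\ \ge\ \frac{n^{v+1}}{\gamma}\left(\frac{3n}{\gamma}+\ln\frac1\delta\right).$$

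**Proof:** Let $\mathcal T$ be the set of texts drawn. The learner returns any world that fits $N_{\mathcal T}$. It suffices to show that $N_{\mathcal T}(C)=|S\cap C|$ for all cubes $C$ of length at most $v+1$ that meet $S$. In that case $S$ fits, and by Theorem 4.4 every world that fits is a twin of $S$.

We always have $N_{\mathcal T}(C)\ge|S\cap C|$. For the reverse inequality, fix such a cube $C$ and a set $Q\subseteq C$ of size $|S\cap C|+1$. With probability at least $n^{-(v+1)}$, the ordering $\sigma$ begins with the attributes of $C$. By Lemma 3.1(i), there is then an event $x\in S$ such that $T_\sigma(x)$ contains two members of $Q$. This event is drawn with probability at least $\gamma$.

So the probability that no text of $\mathcal T$ is ambiguous in $Q$ is at most $\exp(-M\gamma/n^{v+1})$. Since $|S|\le1/\gamma$, there are at most $3^n2^{n(|S|+1)}\le e^{3n/\gamma}$ pairs $(C,Q)$. A union bound completes the proof. □

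For fixed $\gamma$ and $\delta$, this is $O(n^{v+2})$ texts. The exponent is nearly optimal. A parity equation that is tied to the rest of the world can be learned, but the texts that expose it may be rare.

**Theorem 5.2 (The Necessity of Many Texts)** *For all $v\ge1$ and $n\ge v+2$, there are two worlds with $3\cdot2^{v-1}$ events each, VC dimension at most $v$, and empty parity part, with the following property. Let events be uniform, let the sensor be the random editor, and let $\varepsilon+\omega<1/4$. Suppose that in both worlds a learner returns, with probability at least $2/3$, a knowledge base that is $(1-\varepsilon)$-sound and $(1-\omega)$-complete for all attributes. Then it uses at least $\frac13\binom{n-1}{v}$ texts.*

**Proof:** Let $k=n-1-v$. For $b\in\{0,1\}$, define $S_b$ on the attributes $s_1,\dots,s_k,u,y_1,\dots,y_v$ by
$$s_1=\dots=s_k,\qquad s_1\le u,\qquad y_1\oplus\dots\oplus y_v=s_1\oplus b.$$
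It has $3\cdot2^{v-1}<2^{v+1}$ events, which bounds its VC dimension.

In any factorization of $S_b$ as a product, the attributes $s_1,\dots,s_k,u$ lie in the same factor. So do $s_1,y_1,\dots,y_v$, because this set is not shattered although its proper subsets are. A nonempty parity block would thus contain every attribute. This is impossible, since $|S_b|$ is not a power of two.

Couple the two worlds as follows. Draw $\sigma$, and let $y_i$ be the first of $y_1,\dots,y_v$ that the editor visits. Draw an event uniformly from $S_0$, and flip $y_i$ to obtain a uniform event of $S_1$. Flipping $y_i$ maps $S_0$ onto $S_1$, so the editor masks the same attributes in both cases.

Unless all of $s_1,\dots,s_k$ are visited before $y_i$, one of them is still stated at that moment. Then $y_i$ is masked, and two different events yield the same text. The exception has probability $1/\beta$, where $\beta=\binom{n-1}{v}\ge2$.

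For any fixed knowledge base, the probabilities of failing to recover the event in the two worlds therefore sum to at least $1/2$. So no knowledge base meets the requirement in both. Samples of $M$ texts from the two worlds have total variation distance at most $M/\beta$. Hence $2/3+2/3\le1+M/\beta$, and $M\ge\beta/3$. □

## 6 Learning in Quasi-Polynomial Time

The learner of Theorem 5.1 uses exhaustive search twice, to compute the counts and to find a world that fits them. We remove both searches, starting with the second.

**Lemma 6.1 (From Counts to a World)** *Let $F$ be a world with at most $m$ events and VC dimension at most $v$, where $v\ge1$. Let $N$ be a table on the cubes of length at most $v+1$, with $N(C)=|F\cap C|$ whenever $C$ meets $F$. Then a twin of $F$ can be computed from $N$ in time $n^{O(v)}\mathrm{poly}(m)$.*

**Proof:** We maintain a set $K$ of attributes for which the multiset $F_K$ is known exactly. Initially $K$ is empty, and the table gives $|F|$.

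To try to add an attribute $j$, fix a string $u_0$ of $F_K$, and guess a bit $b$ such that $(u_0,b)$ occurs in $F_{K\cup\{j\}}$. For each distinct string $u$ of $F_K$, let $\mu(u)$ be the unknown multiplicity of $(u,b)$. For $I\subseteq K$ with $|I|\le v$, let $C_I$ state the values of $u_0$ on $I$ and the value $b$ at $j$. If the guess is right, every $C_I$ meets $F$, so
$$\sum_{u\text{ agrees with }u_0\text{ on }I}\mu(u)=N(C_I).$$

This linear system has at most one solution. Indeed, apply Lemma 4.1 to a nonzero solution of the homogeneous system. The resulting marginal vanishes nowhere, so its set $I$ is shattered by $F$ and has size at most $v$. But then the equation for $I$ is violated.

Each of the two guesses thus yields at most one extension of $F_K$ to $K\cup\{j\}$. Keep those that are valid multisets and fit $N$ on these attributes. The true extension is among them. If only one distinct extension is kept, add $j$ to $K$. Repeat until no attribute can be added.

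At the end, each $j\notin K$ has two distinct extensions that fit, and by Lemma 4.2 they are disjoint. Every string of $F_K$ therefore receives a single value at $j$ in the true extension, and the opposite value in the other. As this holds for all $j\notin K$, no string is repeated in $F_K$. The two extensions are then worlds, and by Lemmas 4.2 and 4.3 they are twins. They differ by $e_j$, so $j\in\Pi(F_{K\cup\{j\}})$.

Deleting $j$ from this parity block leaves a parity block of $F_K$. The affine factor is the graph of a function that determines attribute $j$, so that function is affine. Thus every attribute outside $K$ is an affine function of the attributes in $\Pi(F_K)$. It follows that these attributes together with $\Pi(F_K)$ form a parity block of $F$. Choosing either extension for each $j\notin K$ now gives a twin of $F$. □

A twin $R$ of $F$ supplies the counts for cubes of *any* length. First find $\Pi(R)$, by testing condition (ii) of Theorem 4.4 on each pair $R$ and $R\oplus e_j$. Given a cube $C$, replace the values that it states in $\Pi(R)$ by those of a fixed member of $R$. Let $c_R(C)$ be the number of members of $R$ in the resulting cube. By (1),
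$$c_R(C)=|F\cap C|\quad\text{whenever } C \text{ meets } F. \tag{2}$$

This suggests a recursion. Short counts yield a world, a world yields long counts, and long counts inside worlds of half the size will yield short counts. Halving recursions of this kind go back to Ehrenfeucht and Haussler [1989]. Our use of the majority string follows the halving strategy for membership queries [Hegedüs, 1995].

**Theorem 6.2 (Quasi-Polynomial Learning)** *Under the assumptions of Theorem 5.1, with $n\ge2$, $v\ge1$, and a known $\gamma\le1/2$, a twin of $S$ can be found with probability at least $1-\delta$ using $n^{O(v\log(1/\gamma))}\log(2/\delta)$ time and texts. One may always take $v=\lfloor\log_2(1/\gamma)\rfloor$.*

**Proof:** Put $m=\lfloor1/\gamma\rfloor$ and $\lambda=(v+2)(\lfloor\log_2m\rfloor+1)$. For a text $T$ that meets a cube $C$, let $\ell_1,\dots,\ell_r$ be its literals on the attributes not stated by $C$. Then $C$ is partitioned into $C\cap T$ and the cubes
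$$C_i=C\wedge\ell_1\wedge\dots\wedge\ell_{i-1}\wedge\neg\ell_i,\qquad i=1,\dots,r.$$
Call a laconic text $T$ ***good for*** $C$ if all these parts meet $S$, and each $\ell_i$ holds in at least half of $S\cap C$.

We first show that good texts are drawn. Let $C$ meet $S$ and have length at most $\lambda$. Let $y\in C$ be the attribute-wise majority of $S\cap C$, with ties broken arbitrarily. Suppose that $\sigma$ begins with the attributes of $C$. Lemma 3.1(i) gives $x\in S\cap C$ with $y\in T_\sigma(x)$, and by Lemma 3.1(ii) this text is good for $C$.

So a random text is good for $C$ with probability at least $\gamma/n^\lambda$. Draw $\lceil n^\lambda(2n+\ln(1/\delta))/\gamma\rceil$ texts. There are at most $3^n$ cubes, so with probability at least $1-\delta$ the sample contains a good text for every such $C$. Assume that it does.

We define two procedures, each taking a cube $C$ and an integer $s$.

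- $\texttt{count}(C,s)$, for $s\ge1$, considers every sampled text that meets $C$. It calls $\texttt{solve}(C\wedge\neg\ell_i,\lfloor s/2\rfloor)$ for $i=1,\dots,r$. If these calls all succeed, with outputs $R_i$, it forms the number $1+\sum_i c_{R_i}(C_i)$. It returns the least number formed, or $\infty$ if there is none.
- $\texttt{solve}(C,s)$ fails if $s=0$ or $\texttt{count}(C,s)>s$. Otherwise it runs the algorithm of Lemma 6.1 on the table $N(C')=\texttt{count}(C\cap C',s)$, taking $N(C')=0$ when the two cubes are disjoint. It also fails if a step of that algorithm cannot be carried out.

We claim the following for all calls that arise from $\texttt{solve}(\{0,1\}^n,m)$.

(a) $\texttt{count}(C,s)\ge|S\cap C|$, with equality if $1\le|S\cap C|\le s$.

(b) If $C$ meets $S$, then $\texttt{solve}(C,s)$ fails when $|S\cap C|>s$, and otherwise returns a twin of $S\cap C$.

Each halving of $s$ adds at most $v+2$ to the length of the cube, so all these cubes have length at most $\lambda$. We argue by induction on $s$. Claim (b) is immediate for $s=0$. For $s\ge1$ it follows from (a) for the same $s$ and Lemma 6.1, since subsets of $S$ have VC dimension at most $v$.

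To prove (a), assume (b) for $\lfloor s/2\rfloor$, and consider any number formed by $\texttt{count}(C,s)$. The part $C\cap T$ contains at most one event. If $C_i$ meets $S$, then $c_{R_i}(C_i)=|S\cap C_i|$ by (b) and (2). If it does not, then $c_{R_i}(C_i)\ge0=|S\cap C_i|$. So the number formed is at least $|S\cap C|$.

Now suppose that $1\le|S\cap C|\le s$, and take a good text for $C$. Each cube $C\wedge\neg\ell_i$ contains between $1$ and $\lfloor s/2\rfloor$ events, so all the calls succeed. Every part of the partition meets $S$, so the number formed is exact. This proves (a).

By (b), the initial call returns a twin of $S$. There are at most $(2n+1)^\lambda$ cubes of length at most $\lambda$, and $O(\log m)$ values of $s$. Store the result of each call. Apart from its recursive calls, each call takes time $n^{O(v)}\mathrm{poly}(m)$ per sampled text. This gives the stated bound. Finally, $|S|\le1/\gamma$ implies that the VC dimension is at most $\lfloor\log_2(1/\gamma)\rfloor$. □

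Both learners use only that the sample includes certain laconic texts, and that it includes no ambiguous text. They remain correct if an adversary adds any texts that are not ambiguous in $S$. These may be verbose descriptions, or false texts that agree with no possible event.

## 7 Conclusions

We examined an author who conveys each event exactly and omits everything that can be inferred. For Boolean attributes, her texts determine her background knowledge, except for the constants in isolated parity equations. One fully described event settles those as well. The evidence comes from the fact that each of her texts was enough for her intended readers, which allows an outsider to count events that she never sees.

Our learning bounds concern the random editor, and depend on the probability of the rarest possible event. They are therefore useful for worlds with relatively few events. We do not know whether the running time can be reduced to $n^{O(v)}\mathrm{poly}(1/\gamma)$, to match the number of texts needed. It also remains to treat large worlds with short descriptions, authors who convey only part of an event, and authors who omit what is merely likely.
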